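# Safe gates for unobservable queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller thins a Poisson stream without observing the facility behind it. Hassin and Ravner showed that, for an exponential server, blocking arrivals for a fixed period after each admission beats random thinning at equal throughput. We ask which policies keep this advantage when the facility is unknown. Call a policy *safe* if it does at least as well as random thinning under every supermodular congestion cost. Such costs include the expected waiting time in any Jackson network. The fixed gate is never safe, and it can increase the mean wait in a Jackson network by an arbitrarily large factor. A policy that regenerates at admissions is safe if and only if its renewal density never exceeds its throughput. Among these safe policies, the least variable in convex order restarts the blocking period at rejected arrivals too. For the exponential server, it earns at least $1/e$ of the optimal welfare of the fixed gate, and this constant is sharp.

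## 1 Introduction

In the unobservable queue of Edelson and Hildebrand (1975), congestion is controlled by admitting each Poisson arrival with a fixed probability. Hassin and Ravner (2026) call this random routing (RR). They compare it with gated admission (GA), which closes the entrance for $\tau$ time units after each admission. For a single exponential server, GA gives stochastically shorter sojourn times at the same throughput, and hence a higher optimal welfare.

A controller who cannot see the queue may also know little about its structure. Admitted customers may travel before reaching the server, or pass through several stations. It is then natural to ask which uses of memory are sure to do no harm.

GA is not one of them. Admissions tend to occur just after the gate reopens, so pairs of customers slightly more than $\tau$ apart are more frequent than under RR. If two routes differ in length by about this amount, these pairs meet at the server. A small change removes the problem: let rejected arrivals also restart the timer. We call the resulting policy the *restarted gate* (RG).

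We mainly study renewal policies, which forget everything that preceded the latest admission, and obtain three results.

First, a renewal policy is at least as good as RR under every supermodular cost if and only if its renewal density is bounded by its throughput (Proposition 3). Every GA policy with $\tau>0$ fails this test. There are even facilities where the best GA policy earns less than the best RR policy (Proposition 5). These counterexamples have lightly loaded servers.

Second, at each throughput, an explicit RG policy has the smallest inter-admission time in convex order among all safe renewal policies (Proposition 6). It is therefore the best of them for a single first-come first-served (FCFS) server, whatever the service distribution.

Third, for the exponential server, the best safe renewal policy earns at least $1/e$ of the optimal GA welfare. The fraction tends to $1/e$ as the reward approaches the service cost (Proposition 8). In that limit, no safe policy earns more than $1/2$, even with unlimited memory (Proposition 9).

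### 1.1 Literature

In telecommunications, GA and RR are known as call gapping and percent blocking, and Berger (1991) compares them. Ye (2007) and Jacobovic and Stiebel (2026) show that admitting fewer customers can increase congestion, through priorities or balking. Here the throughput is held fixed and neither mechanism is present.

The output of RG is a classical process: the type II counter (Feller, 1971), also known as Shearer's point process. Costin and Lebowitz (2004) prove that the step function $r\mathbf 1\{t>\tau\}$ is a renewal density exactly when $r\tau\le1/e$. Hofer-Temmel (2015) studies this process as the minimizer of void probabilities among $\tau$-dependent processes of given rate. Proposition 6 shows that it is extremal in a different class, with no restriction on the range of dependence or on the shape of the renewal density below $r$.

Błaszczyszyn and Yogeshwaran (2014) compare point processes with the Poisson process in a strong, directionally convex sense, and in weaker senses based on moments. For the renewal processes considered here, Proposition 3 shows that an inequality for pairs already implies the full supermodular comparison. Its proof combines an embedding in the spirit of Rost (1971) with the replacement method used for negatively dependent variables by Christofides and Vaggelatou (2004). Lemma 1 uses two standard ideas, the second-class customer and the supermodularity of workload (see Müller and Stoyan, 2002, for comparison methods of this kind).

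## 2 Model

Customers arrive according to a Poisson process with rate $\lambda$. A policy accepts or rejects each of them using only past arrivals and its own randomization. We consider policies whose admission instants form a stationary point process $X$, with rate $r\in(0,\lambda]$. Under RR with the same throughput, the admissions form a Poisson process $\Pi$ with rate $r$.

A *renewal policy* starts afresh at each admission, so its inter-admission times are iid copies of a variable $A$ with mean $1/r$. Write $F$ for the distribution of $A$, $\bar F=1-F$, and $a(s)=\mathbb E e^{-sA}$. Since admissions occur only at arrivals, $F$ has a density $f\le\lambda\bar F$.

The renewal density $m=\sum_{n\ge1}f^{*n}$ is the admission rate $t$ time units after an admission. With $*$ denoting convolution on $[0,\infty)$,

$$m=f+m*f,\qquad \bar F+m*\bar F=1, \tag{1}$$

and therefore $m\le\lambda$. Two families of renewal policies are central.

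- **Gated admission (GA).** Here $A=\tau+\mathrm{Exp}(\lambda)$, so $r=\lambda/(1+\lambda\tau)$ and $f(t)=\lambda e^{-\lambda(t-\tau)}\mathbf 1\{t>\tau\}$.
- **Restarted gate (RG).** Fix $\theta\in(0,\lambda]$ and $\tau\ge0$. Each arrival is *noticed* independently with probability $\theta/\lambda$. It is admitted if it is noticed and no arrival was noticed in the preceding $\tau$ time units.

Noticed arrivals are Poisson with rate $\theta$, so RG satisfies

$$r=\theta e^{-\theta\tau},\qquad m(t)=r\,\mathbf 1\{t>\tau\},\qquad f\le\theta\bar F. \tag{2}$$

A facility is described by the cost $c(B)\ge0$ of admitting customers at the finite set of instants $B$. We assume that $c$ is measurable, that $c(\emptyset)=0$, and that $c(B)$ is bounded by a polynomial in $|B|$. We call $c$ a *congestion cost* if it is supermodular, meaning that the marginal cost

$$\Delta_tc(B)=c(B\cup\{t\})-c(B),\qquad t\notin B,$$

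is nondecreasing in $B$. A policy is **safe** if

$$\mathbb E\,c(X\cap[0,T])\le\mathbb E\,c(\Pi\cap[0,T])$$

for every congestion cost $c$ and every $T>0$.

We use two kinds of facilities. In both, $c(B)$ is the expected total waiting time, excluding travel and service, when the facility starts empty.

- **Jackson network.** There are finitely many nodes, each with a finite or infinite number of identical exponential servers. Entry nodes are iid, routing is Markovian, and every customer eventually leaves.
- **Remote server.** Each admitted customer independently draws a pair $(D,S)$ with $\mathbb ES^2<\infty$. The customer travels for time $D$ and then joins a single FCFS server, where the service time is $S$.

**Lemma 1.** *For both kinds of facilities, $c$ is a congestion cost.*

*Proof.* No customer waits longer than the total service requirement of the others, so $c(B)=O(|B|^2)$.

In a Jackson network, give each server a Poisson clock whose rings carry independent routing decisions. When the $i$th clock of a node rings, one customer is routed if the node holds at least $i$ customers. Use the same clocks and entry nodes for all $B$. The population process $Q^B$ is then coordinatewise nondecreasing in $B$, and $Q^{B\cup\{t\}}-Q^B$ consists of at most one extra customer.

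This customer moves at the service rate of its node when $Q^B$ leaves a server free there, and otherwise stays. The rings that move it do not affect $Q^B$. Jointly with $Q^B$, it is thus distributed as a customer with an independent route and independent exponential requirements who uses only free servers. For a fixed route and fixed requirements, its sojourn time is nondecreasing in the path $Q^B$, and hence in $B$. Its expected sojourn time equals $\Delta_tc(B)$ plus a constant.

For a remote server, fix all the pairs. Let $y_j$ be the time at which customer $j$ reaches the server, with ties broken by admission time. The wait of customer $i$ is

$$W_i(B)=\sup_{y\le y_i}\Big(\sum_{j\in B\text{ ahead of }i}S_j\mathbf 1\{y\le y_j\}-(y_i-y)\Big).$$

Take two customers $j,l$ ahead of $i$, with $y_j\le y_l$. Let $s\in\{0,S_j\}$ and $s'\in\{0,S_l\}$ be their contributions, according to whether they belong to $B$. Then

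$$W_i=\max\{\max(\alpha+s,\beta)+s',\,\gamma\},$$

where $\alpha,\beta,\gamma$ do not depend on $s,s'$. This has increasing differences in $(s,s')$. So $W_i$ is nonnegative, nondecreasing and supermodular, and hence so is $\mathbf 1\{i\in B\}W_i(B)$. Sum over $i$ and take expectations. ∎

For these facilities, $\mathbb E\,c(X\cap[0,T])$ is superadditive in $T$, so the waiting cost per unit time

$$w=\lim_{T\to\infty}T^{-1}\,\mathbb E\,c(X\cap[0,T])$$

exists in $[0,\infty]$. The mean wait per customer is $w/r$. We write $w_{\rm RR}$ for the value of $w$ under RR with the same throughput. Social welfare is $u=rR_0-w$, where $R_0$ is the reward net of expected travel and service time.

## 3 Dominance over random routing

We begin with a bound that relates waiting to the renewal density.

**Lemma 2.** *Consider a remote server with pairs $(D,hS)$, where $h>0$ and $rh\,\mathbb ES<1$. Let $D'$ be a copy of $D$ independent of $(D,S)$. Every renewal policy with rate $r$ satisfies*

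$$w\ge r\,\mathbb E\int_0^{hS}(hS-x)\,m(|x+D-D'|)\,dx-\lambda^3h^3\,\mathbb ES^2\,\mathbb ES,$$

*whereas*

$$w_{\rm RR}\le\frac{r^2h^2\,\mathbb ES^2}{2(1-rh\,\mathbb ES)}.$$

*Proof.* Put $\psi_{ij}=(hS_j-(y_i-y_j))^+\mathbf 1\{y_j<y_i\}$. Then

$$W_i\ge\max_j\psi_{ij}\ge\sum_j\psi_{ij}-\sum_{j<l}\min(\psi_{ij},\psi_{il}).$$

Ordered pairs of distinct admissions have density $r\,m(|t_i-t_j|)$. Summing the first term over $i$, dividing by $T$ and letting $T\to\infty$ therefore gives the integral. Triples of distinct admissions have density at most $\lambda^3$, and

$$\min(\psi_{ij},\psi_{il})\le hS_j\,\mathbf 1\{0<y_i-y_j<hS_j\}\,\mathbf 1\{0<y_i-y_l<hS_l\}.$$

This gives the error term.

Under RR, adding the admissions outside $[0,T]$ can only increase waiting. By the displacement theorem, the server then becomes a stationary M/G/1 queue, and the Pollaczek–Khinchine formula applies. ∎

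We mostly apply the lemma to the following *two-type server*. With probability $q\in(0,1)$, a customer travels for time $D_0$ and needs service $h$. Otherwise, the customer does not travel and needs service $qh$. Keeping only the delay that the first type imposes on the second, we obtain, for $rh<1$,

$$w\ge rq(1-q)\int_0^h(h-x)\,\mathbb E\,m(x+D_0)\,dx-\lambda^3h^3,\qquad w_{\rm RR}\le\frac{r^2h^2q(1+q)}{2(1-rh)}. \tag{3}$$

**Proposition 3.** *For a renewal policy with rate $r$, the following are equivalent.*

*(i) $m\le r$ almost everywhere.*

*(ii) The policy is safe.*

*(iii) $w\le w_{\rm RR}$ for every two-type server with constant $D_0$ and $rh<1$.*

*In particular, (i) implies $w\le w_{\rm RR}$ in every Jackson network.*

*Proof.* By Lemma 1, (ii) implies both (iii) and the statement on Jackson networks.

*(iii) implies (i).* Let $d>0$ be a Lebesgue point of $m$, and take $D_0=d$. By (3),

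$$\liminf_{h\downarrow0}\frac{w}{w_{\rm RR}}\ge\frac{1-q}{1+q}\cdot\frac{m(d)}r. \tag{4}$$

Letting $q\downarrow0$ gives $m(d)\le r$.

*(i) implies (ii).* We first embed the ordinary renewal process, whose first point has density $f$, as a subset of the stationary one, whose first point has density $r\bar F$. Put $k=r-m\ge0$. By (1),

$$f+k=r\bar F+k*f. \tag{5}$$

Inspect the points of the stationary process on $(0,\infty)$ in order. At a point located at $t$, stop with probability $\pi(t)=f(t)/(f(t)+k(t))$, where $0/0=1$. The intensity $g\le r$ of inspected points satisfies

$$g=r\bar F+((1-\pi)g)*f.$$

By (5), $f+k$ solves the same equation. The difference $\delta$ of the two solutions is bounded and satisfies $|\delta|\le|\delta|*f$. Iterating gives $|\delta(t)|\le\|\delta\|_\infty\,\mathbb P(A_1+\dots+A_n\le t)\to0$.

Thus $g=f+k$, and the stopping location has density $\pi g=f$. In particular, we stop almost surely. The later gaps are iid with law $F$ and independent of this location. The points from the stopping location onward therefore form an ordinary renewal process, as required.

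Now take $X$ and $\Pi$ independent. As $t$ runs from $0$ to $T$, the set $(X\cap[0,t])\cup(\Pi\cap(t,T])$ changes from $\Pi\cap[0,T]$ to $X\cap[0,T]$, one point at a time. With $Z_t=(X\cap[0,t))\cup(\Pi\cap(t,T])$, we get, almost surely,

$$c(X\cap[0,T])-c(\Pi\cap[0,T])=\sum_{t\in X\cap[0,T]}\Delta_tc(Z_t)-\sum_{t\in\Pi\cap[0,T]}\Delta_tc(Z_t).$$

Both sums are integrable, because $c$ grows polynomially. By the Campbell and Mecke formulas, the expectation is

$$r\int_0^T\Big(\mathbb E^t\Delta_tc(Z_t)-\mathbb E\,\Delta_tc(Z_t)\Big)\,dt,$$

where $\mathbb E^t$ is the Palm expectation given a point of $X$ at $t$.

Seen backward from $t$, the process $X$ is an ordinary renewal process under $\mathbb E^t$ and a stationary one under $\mathbb E$. By the embedding, the two versions of $Z_t$ can be coupled so that the first is contained in the second. Supermodularity makes the integrand nonpositive. ∎

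**Remark 4.** By (2), every RG policy is safe. Closing the gate for an $\mathrm{Exp}(\gamma)$ time after each admission is also safe, since then $m(t)=r(1-e^{-(\lambda+\gamma)t})$.

Admitting every $n$th arrival gives $m(t)=r\sum_{j=0}^{n-1}\omega^je^{-\lambda t(1-\omega^j)}$, with $\omega=e^{2\pi i/n}$. For $n=2$ this is at most $r$. For $n\ge3$, the terms $j=1$ and $j=n-1$ dominate $m-r$ for large $t$, and their sum changes sign. So admitting every second customer is safe, but admitting every third is not.

GA fails the test for every $\tau>0$, because $m(\tau+)=\lambda>r$. The next result measures the damage and shows that retuning $\tau$ need not repair it.

**Proposition 5.** *Fix $\lambda>0$.*

*(a) For every $\tau>0$ and $\gamma<1+\lambda\tau$, there is a stable remote server at which GA has $w>\gamma\,w_{\rm RR}$.*

*(b) For every $\tau>0$ and $\gamma<(1+\lambda\tau)/2$, there is a stable Jackson network in which GA has $w>\gamma\,w_{\rm RR}$.*

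*(c) There are a remote server and a reward for which the supremum of welfare over all GA policies is strictly below the optimal RR welfare.*

*Proof.* Part (a) follows from (4) and $m\ge f$, by letting $q\downarrow0$ and $d\downarrow\tau$.

For (b), fix $d>\tau$. Send each customer, with equal probabilities, along one of two chains of $n$ infinite-server nodes. Choose the rates so that the travel times are Erlang with means $d$ and $2d$. Both chains end at one exponential server with mean service time $h$. This Jackson network is a remote server with $S$ independent of $D$. Since $m\ge f$ and $f$ is lower semicontinuous, Lemma 2 and Fatou's lemma give

$$\liminf_{h\downarrow0}\frac w{w_{\rm RR}}\ge\frac{\mathbb Ef(|D-D'|)}r.$$

As $n\to\infty$, $|D-D'|$ converges in law to the uniform distribution on $\{0,d\}$. The right side tends to $f(d)/(2r)$, which tends to $(1+\lambda\tau)/2$ as $d\downarrow\tau$.

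For (c), fix $\tau_0>0$ and let $r_0=\lambda/(1+\lambda\tau_0)$. Let $I$ be an interval with left endpoint $\tau_0$, and let $b(\tau)$ be the average over $I$ of the density $f$ of GA with threshold $\tau$. Choose $I$ so short that $b(\tau_0)>r_0$. Below, $r=\lambda/(1+\lambda\tau)$. By continuity, there is $\eta\in(0,\lambda)$ such that

$$r(b(\tau)-r)\ge\eta\quad\text{whenever }|r-r_0|\le\eta.$$

Let $D_0$ be uniform on $I$ with probability $\delta=\eta^2/(2\lambda^2)$, and uniform on $[0,L]$ otherwise. Wald's identity gives $\int_0^Lm\ge rL-1$, so $\mathbb E\,m(D_0)\ge r+\delta(b(\tau)-r)-1/L$. Hence, for every $\tau\ge0$,

$$\begin{aligned}2r_0r-r\,\mathbb E\,m(D_0)&\le r_0^2-(r-r_0)^2-\delta r(b(\tau)-r)+\lambda/L\\&\le r_0^2-\min(\delta\eta,\eta^2/2)+\lambda/L.\end{aligned}$$

Fix $L$ so large that the last expression equals $r_0^2-\zeta$ with $\zeta>0$.

Take the two-type server with this $D_0$, and the net reward $R_0=r_0qh^2$. Since $D_0$ has a density and $m\le\lambda$, we have $\mathbb E\,m(x+D_0)\to\mathbb E\,m(D_0)$ as $x\to0$, uniformly in $\tau$. By (3), as $h\downarrow0$ and uniformly in $\tau$, GA satisfies

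$$\frac{2u}{qh^2}\le r_0^2-\zeta+q\lambda^2+o(1).$$

RR with rate $r_0$ satisfies $2u/(qh^2)\ge r_0^2-q\lambda^2-o(1)$. Choose $q<\zeta/(2\lambda^2)$, and then $h$ small. ∎

## 4 Optimal safe admission

We next look for the most regular safe renewal policy with a given throughput $r$. Within the RG family, (2) gives $\tau=\theta^{-1}\log(\theta/r)$ for $\theta\in[r,\lambda]$. The blocking period is longest at

$$\theta_*=\min(\lambda,er),\qquad \tau_*=\begin{cases}\lambda^{-1}\log(\lambda/r),&r\ge\lambda/e,\\[2pt] 1/(er),&r<\lambda/e.\end{cases} \tag{6}$$

Let $A_*$ be the inter-admission time of this policy.

**Proposition 6.** *For every safe renewal policy with rate $r$, $A_*$ is smaller than $A$ in convex order. That is, $\mathbb E\varphi(A_*)\le\mathbb E\varphi(A)$ for every convex $\varphi$.*

*Proof.* Put $k=r-m$. By Proposition 3, $0\le k\le r$.

*Step 1: there is $\theta\in[r,\lambda]$ such that*

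$$\int_0^\infty k(s)e^{\theta s}\,ds\le1-\frac r\theta. \tag{7}$$

Extend $k$ by setting $k(s)=r$ for $s<0$. Since $r\int_0^\infty\bar F=1$, the second identity in (1) becomes

$$\bar F(t)=\int_{-\infty}^tk(s)\bar F(t-s)\,ds.$$

Let $H=-\log\bar F$, which is nondecreasing and $\lambda$-Lipschitz. For $t\ge L>0$,

$$1\ge\int_{-L}^Lk(s)\,e^{H(t)-H(t-s)}\,ds.$$

Choose $T_n\to\infty$ such that $H(T_n)/T_n$ converges, to $\theta\in[0,\lambda]$ say. For $|s|\le L$, the average of $H(t)-H(t-s)$ over $t\in[L,T_n]$ is

$$\frac1{T_n-L}\Big(\int_{T_n-s}^{T_n}H-\int_{L-s}^LH\Big)\longrightarrow\theta s.$$

Averaging the inequality and applying Jensen's inequality gives $\int_{-L}^Lk(s)e^{\theta s}ds\le1$. Now let $L\to\infty$. The negative half-line contributes $r/\theta$, which proves both $\theta\ge r$ and (7).

*Step 2: comparison with RG at this $\theta$.* Let $\tau=\theta^{-1}\log(\theta/r)$, and mark the quantities of this RG policy by the subscript $1$. By (2), $m-m_1=r\mathbf 1_{[0,\tau]}-k$ on $[0,\infty)$. Define

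$$J(x)=\int_0^x(m-m_1)(s)\,e^{\theta s}\,ds.$$

For $x\le\tau$, we have $J(x)\ge0$ because $k\le r$. For $x>\tau$, the same follows from $k\ge0$ and (7), because $\int_0^\tau re^{\theta s}ds=1-r/\theta$.

Since $f_1\le\theta\bar F_1$, the function $s\mapsto e^{-\theta s}\bar F_1(t-s)$ is nonnegative and nonincreasing on $[0,t]$. Integration by parts therefore yields

$$\big(\bar F_1*(m-m_1)\big)(t)=\int_0^te^{-\theta s}\bar F_1(t-s)\,dJ(s)\ge0. \tag{8}$$

*Step 3: passage to convex order.* Any two renewal policies satisfy

$$\mathbb E(t-A)^+-\mathbb E(t-A_1)^+=\big(\bar F*\bar F_1*(m-m_1)\big)(t). \tag{9}$$

Indeed, $\bar F$ and $m$ have Laplace transforms $(1-a)/s$ and $a/(1-a)$, so both sides of (9) have transform $(a-a_1)/s^2$.

By (8), the right side of (9) is nonnegative. The means are equal, so $A_1$ is smaller than $A$ in convex order. Finally, $\tau\le\tau_*$ gives $m_1\ge m_*$. Applying (9) to $A_1$ and $A_*$ shows that $A_*$ is smaller than $A_1$. ∎

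**Corollary 7.** *Consider a stable FCFS single-server queue with iid service times and no travel. Among safe renewal policies with rate $r$, policy (6) minimizes the stationary expectation of every nondecreasing convex function of the waiting time.*

*If service is exponential with rate $1$, it also minimizes the sojourn time stochastically. That sojourn time is exponential with rate $1-\sigma$, where $\sigma\in(0,1)$ solves*

$$\sigma=r\,e^{-(1-\sigma)\tau_*}. \tag{10}$$

*Proof.* The stationary wait $\sup_{n\ge0}\sum_{i\le n}(S_i-A_i)$ is convex in the independent variables $A_i$, which gives the first claim.

In a GI/M/1 queue, the sojourn time has rate $1-\sigma$, where $\sigma$ is the smallest root of $\sigma=a(1-\sigma)$. Proposition 6 shows that policy (6) minimizes $a(s)$ for all $s\ge0$, so it minimizes $\sigma$. By (2), its transform is $a(s)=r/(r+se^{s\tau_*})$, which gives (10). ∎

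## 5 Social welfare comparison and the price of safety

We return to the single exponential server, with service rate and waiting cost equal to $1$, reward $\nu>1$, and any $\lambda>0$. A stable renewal policy earns

$$u=r\Big(\nu-\frac1{1-\sigma}\Big).$$

Let $u^*_{\rm RR}$, $u^*_{\rm GA}$ and $u^*_{\rm RG}$ be the optimal welfare in the three families. By Corollary 7, $u^*_{\rm RG}$ is also the optimum over all safe renewal policies. We call $u^*_{\rm GA}/u^*_{\rm RG}$ the *price of safety*. Write $\varepsilon=\nu-1$ and $\ell=\log(1/\varepsilon)$.

**Proposition 8.** *For all $\lambda>0$ and $\nu>1$, the price of safety is at most $e$. For fixed $\lambda$ and $\varepsilon\downarrow0$, it tends to $e$, and*

$$u^*_{\rm RG}=(1+o(1))\,\frac{\varepsilon}{e\ell}.$$

*Proof.* Take a GA policy with threshold $\tau$ and positive welfare. Compare it with RG using the same $\tau$ and $\theta=\min(\lambda,1/\tau)$. After an admission, RG cannot admit anyone before the first arrival after time $\tau$. Its inter-admission time is thus stochastically larger, and its $\sigma$ is no larger.

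With $x=\lambda\tau$, the ratio of the RG throughput to the GA throughput is

$$(1+x)e^{-x}\ge\frac2e\quad\text{if }x\le1,\qquad\qquad\frac{1+x}{ex}>\frac1e\quad\text{if }x>1.$$

Hence $u^*_{\rm RG}\ge u^*_{\rm GA}/e$.

For the limit, take GA with $\tau=\ell+\log\ell$. At $z=2\varepsilon/\ell$ and for small $\varepsilon$, we have $a(1-z)\le e^{-(1-z)\tau}<z$. Therefore $\sigma<z$, and

$$u^*_{\rm GA}\ge(1-o(1))\,\varepsilon/\ell, \tag{11}$$

in agreement with the asymptotics of Hassin and Ravner (2026).

Conversely, positive welfare under policy (6) requires $\sigma<\varepsilon$. Since $r\tau_*\le1/e$, equation (10) gives $re^{-1/(er)}<\varepsilon$. The left side increases with $r$, so $r\le(1+o(1))/(e\ell)$. As $u\le r\varepsilon$, we obtain $u^*_{\rm RG}\le(1+o(1))\varepsilon/(e\ell)$. Together with (11) and $u^*_{\rm RG}\ge u^*_{\rm GA}/e$, this proves both limits. ∎

For small $\varepsilon$, $u^*_{\rm RR}=(\sqrt\nu-1)^2=(1+o(1))\varepsilon^2/4$. The ratio $u^*_{\rm RG}/u^*_{\rm RR}$ therefore grows like $4/(e\varepsilon\ell)$. The unbounded price of forgetting found by Hassin and Ravner persists when memory must be used safely.

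Longer memory cannot remove the price of safety.

**Proposition 9.** *Fix $\lambda$ and let $\varepsilon\downarrow0$. Uniformly over all safe stationary policies, renewal or not,*

$$u\le\big(\tfrac12+o(1)\big)\,u^*_{\rm GA}.$$

*Proof.* Let $\tau=\ell-\log\ell$, and let $r\beta$ be the rate of admissions that follow the previous admission within time $\tau$. Each such customer has expected wait at least $e^{-\tau}$. Thus $u\le r(\varepsilon-\beta e^{-\tau})$, and positive welfare requires $\beta<1/\ell$.

Delete these admissions, and let $N$ count the remaining ones in $[0,T]$. They are more than $\tau$ apart, and $\mathbb EN=r(1-\beta)T$. The number of ordered pairs in $B$ that are more than $\tau$ apart is a congestion cost. For $T>\tau$, safety therefore gives $\mathbb E[N(N-1)]\le r^2(T-\tau)^2$. Hence

$$r^2(1-\beta)^2T^2\le\mathbb EN^2\le rT+r^2(T-\tau)^2,$$

which implies $r(2\tau-2\beta T-\tau^2/T)\le1$. Taking $T=\tau\sqrt\ell$ gives $r\tau(2-3/\sqrt\ell)\le1$. The claim follows from $u\le r\varepsilon$ and (11). ∎

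We do not know where between $1/e$ and $1/2$ the best limiting fraction for unlimited memory lies.

Table 1 gives numerical values for four instances from Hassin and Ravner (2026). The RR and GA columns are theirs, and the RG column is computed from (6) and (10). In these instances, safety costs at most about 5% of the GA welfare.

| $\lambda$ | $\nu$ | $u^*_{\rm RR}$ | $u^*_{\rm RG}$ | $u^*_{\rm GA}$ |
|---|---|---|---|---|
| 0.5 | 2 | 0.172 | 0.265 | 0.269 |
| 0.5 | 5 | 1.500 | 1.513 | 1.513 |
| 0.8 | 2 | 0.172 | 0.300 | 0.315 |
| 0.8 | 10 | 4.675 | 4.959 | 4.961 |

*Table 1: Optimal welfare under random routing, the restarted gate and gated admission.*
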